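# Square-Root Swap Regret for All Convex Regression Losses from One Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

A published forecast has low decision swap regret if no user can gain by replacing each of their actions with the advice of some expert. For real-valued outcomes and continuous actions, existing bounds are polynomially worse than those for learning under a single loss. We determine the optimal rate for convex losses, up to logarithmic factors. Against $B$ experts over $T$ adversarial rounds, one sequence of predictive distributions gives regret $O(\sqrt{T\log T\log(BT)})$ simultaneously for every convex Lipschitz function of the prediction error. For all Lipschitz losses that are convex in the action, the optimal rate against polynomially many experts is instead $\tilde\Theta(T^{2/3})$. In both results, users play a near-best response that is rounded by a fixed, memoryless rule. Some rounding is necessary: no forecaster can give all exact best responders regret $o(T/\log^2T)$.

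## 1 Introduction

A predictive distribution for a quantity such as demand or hospital load is read by many users. Each user turns it into a number $a$ and later pays a cost $\phi(a-y)$ that depends on the outcome $y$. Squared, absolute, pinball, expectile, Huber and $\ell_p$ losses all have this form with $\phi$ convex. The forecaster usually does not know which losses are in use.

Lu, Roth and Shi [LRS25] introduced *decision swap regret* to measure how well such users are served. It compares a user with every policy of the form "whenever the forecast leads me to action $a$, follow expert $b(a)$ instead." It contains both omniprediction [GKR+22] and downstream swap regret [NRRX25, RS24] as special cases. For binary outcomes, each of these cases admits a rate of $\tilde O(\sqrt T)$ for all bounded losses at once [OKK25, HW24]. Results for multiclass and vector outcomes deteriorate with the dimension or the number of actions [HTY26, RDK+26].

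Much less is known in regression, where both the outcome and the action are continuous. The omnipredictors of [GOR+24] for convex losses have sample complexity exponential in a power of the inverse accuracy. The first polynomial bounds are those of [LRS25], who obtain decision swap regret $\tilde O(|\mathcal A|\sqrt{T\log(B|\mathcal L|)})$ for a finite action set $\mathcal A$ and a finite loss class $\mathcal L$. On a uniform action grid this gives $\tilde O(T^{3/4})$ for a single loss. Combined with an optimal cover of the convex functions [Bro76], it gives $\tilde O(T^{7/9})$ for all convex $\phi$.

Square-root rates are known in two narrower settings. Kim, Gibbs, Mahoney and Tibshirani [KGMT26] obtain them for external regret under the proper quantile losses. Hu, Schneider and Wu [HSW26] obtain swap regret $O(\sqrt T\log T)$ for a single learner who observes its own convex losses. These works leave open whether one forecast can serve all convex regression losses at the single-loss rate.

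We show that it can, and we identify two limits of this guarantee.

- For all convex Lipschitz $\phi$ simultaneously, we obtain decision swap regret $O(\sqrt{T\log T\log(BT)})$. For data on a grid, the result extends to $\phi(g(a)-g(y))$ for every increasing change of scale $g$, at a cost logarithmic in the grid size.
- For all Lipschitz losses $\ell(a,y)$ that are convex in $a$, we obtain $\tilde O(T^{2/3}+\sqrt{T\log B})$ and prove that the exponent $2/3$ is optimal.
- If users respond exactly, some convex $\phi$ has regret $\Omega(T/\log^2T)$ under any forecaster.

The main observation concerns how much of $\phi$ a user needs in order to act. Locating the best action to within $\gamma$ requires only $O(1/\gamma)$ values of $\phi'$, however flat the expected loss is. A user who plays on a grid of mesh $\gamma$ already faces swap rules with $O(1/\gamma)$ parameters, so not knowing $\phi$ adds little. We design a response rule whose decisions at mesh $\gamma$ depend only on this coarse description.

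Our other ingredients come from earlier work. Adapting the mesh to the flatness of the expected loss is the multi-scale binning idea of [HSW26]. We split losses into threshold decisions as in [EGJK16], and we play a game over thresholds and experts as in [KGMT26]. The forecaster is an instance of defensive forecasting [VTS05] and multiobjective learning [LNPR22, NRRX25].

Section 2 sets up the problem. Section 3 gives the algorithms and upper bounds, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem statement

There are $T\ge3$ rounds and $B$ experts. Round $t$ proceeds as follows.

1. An adversary reveals the advice $f(t)=(f_1(t),\dots,f_B(t))\in[0,1]^B$.
2. The forecaster chooses a law $\mu_t$ over distributions on $[0,1]$.
3. Knowing $\mu_t$ and the past, the adversary fixes $Y_t\in[0,1]$.
4. A forecast $P_t\sim\mu_t$ is published, each user chooses an action $a_t\in[0,1]$, and $Y_t$ is revealed.

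Let $\mathcal C$ consist of the $B$ advice sequences and all constant sequences in $[0,1]$.

**Definition 1 (Decision swap regret [LRS25]).** The regret of a user with loss $\ell$ is
$$
\mathrm{Reg}(\ell)=\sum_{a}\ \sup_{c\in\mathcal C}\ \sum_{t:\,a_t=a}\big[\ell(a,Y_t)-\ell(c(t),Y_t)\big].
$$
We write $\mathrm{Reg}^+(\ell)$ for the larger quantity in which $c$ ranges over all $\psi\circ f_b$, with $b\in[B]$ and $\psi:[0,1]\to[0,1]$ non-decreasing.

The regret is non-negative. It bounds both ordinary swap regret and the regret to the best expert.

We also require that users act on the forecast as a distribution. Without this requirement, a forecast could simply encode a separate recommendation for each loss. Write $L_P(a)=\mathbb E_{Y\sim P}\,\ell(a,Y)$ and define the *slack*
$$
\mathrm{Sl}(\ell)=\sum_{t=1}^T\Big[L_{P_t}(a_t)-\min_{a\in[0,1]}L_{P_t}(a)\Big].
$$
Our objective is to make $\mathrm{Reg}(\ell)+\mathrm{Sl}(\ell)$ small for all losses in one of two classes.

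- $\mathcal L_{\rm res}$ contains the residual losses $\ell(a,y)=\phi(a-y)$, where $\phi$ is convex and 1-Lipschitz on $[-1,1]$.
- $\mathcal L_{\rm cvx}$ contains all losses that are convex in $a$ and 1-Lipschitz in each argument.

### 2.2 Threshold representation of convex losses

Let $\ell$ be convex and 1-Lipschitz in $a$. For $\theta\in[0,1)$, let $D(\theta,y)$ be its right derivative in $a$ at $\theta$. Set $D=-1$ for $\theta<0$ and $D=1$ for $\theta\ge1$. Then $D$ is non-decreasing in $\theta$, takes values in $[-1,1]$, and satisfies
$$
\ell(a,y)-\ell(c,y)=\int_0^1\big(\mathbf 1\{\theta<a\}-\mathbf 1\{\theta<c\}\big)D(\theta,y)\,d\theta. \tag{1}
$$
A comparison between two actions is therefore a mixture of binary decisions, one for each threshold. For quantile and expectile losses, (1) is the mixture representation of [EGJK16].

## 3 Main theoretical results

We first assume that outcomes and advice lie in the grid $\mathcal Y=\{0,1/m,\dots,1\}$. Continuous data will be handled by rounding. Fix an integer $J\ge0$ and put
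$$
\varepsilon=2^{-J},\qquad \gamma_j=2^{-j},\qquad \lambda_j=\varepsilon/\gamma_j,\qquad \Gamma_j=\gamma_j\mathbb Z\cap[0,1]\qquad(0\le j\le J).
$$

### 3.1 Discretization

We approximate the slope $D$ coarsely in its argument but accurately in its value.

**Definition 2 (Slope table).** A *level-$j$ table* for $\ell$ is a function $v:\gamma_j\mathbb Z\times\mathcal Y\to[-1,1]$ that equals $-1$ for $u<0$, equals $1$ for $u\ge1$, and satisfies
$$
D(u-\gamma_j,y)-\varepsilon/4\ \le\ v(u,y)\ \le\ D(u+\gamma_j,y)+\varepsilon/4. \tag{2}
$$
A *description* of a loss class consists of finite sets of tables $\mathcal T_0,\dots,\mathcal T_J$ and a finite set $\mathcal W\subset[-1,1]^{\mathcal Y}$. Each loss in the class must have a level-$j$ table in $\mathcal T_j$ for every $j$. Each of its slopes $D(\theta,\cdot)$, $\theta\in[0,1)$, must lie in the convex hull of $\mathcal W$.

The following lemma shows that residual losses need only $\tilde O(2^j)$ bits at level $j$, even when $m$ is large.

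**Lemma 1.**

(a) *Consider all losses $\phi(a-g(y))$ with $\phi$ convex and 1-Lipschitz and $g:\mathcal Y\to[0,1]$ non-decreasing. This class has a description with*
$$
\log|\mathcal T_j|\le 2^j\big(2\log(5/\varepsilon)+\log(m+2)\big),\qquad|\mathcal W|=m+2.
$$

(b) *The class of all losses that are convex and 1-Lipschitz in $a$ has a description with*
$$
\log|\mathcal T_j|\le2^j(m+1)\log(5/\varepsilon),\qquad|\mathcal W|=2^{m+1}.
$$

### 3.2 The response rule

Each user fixes one table $v_j\in\mathcal T_j$ for their loss at every level. Given a forecast, the user refines the mesh until the expected loss looks flat on one side of its minimum.

> **Algorithm 1: Rounded best response to a forecast $P$**
>
> For $j=0,1,\dots,J$:
>
> 1. Let $S_j(u)=\mathbb E_{Y\sim P}\,v_j(u,Y)$ and $z=\min\{u\in\gamma_j\mathbb Z:S_j(u)\ge0\}$.
> 2. If $S_j(z+2\gamma_j)<\lambda_j$, stop and play $z+\gamma_j$.
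> 3. If $S_j(z-3\gamma_j)>-\lambda_j$, stop and play $z-2\gamma_j$.
> 4. If $j=J$, stop and play $z$.

Since $\lambda_j\le1$, the boundary values of the tables ensure that an action played at level $j$ lies in $\Gamma_j$. Whether the rule stops at level $j$, and what it then plays, depends only on $P$ and $(v_0,\dots,v_j)$.

The next lemma shows that the action is nearly optimal, with a margin that grows as the mesh becomes finer.

**Lemma 2.** *If Algorithm 1 stops at level $j$ and plays $a$, then*
$$
L_P(a)-L_P(c)+\frac{\lambda_j}{4}|a-c|\le12\varepsilon\qquad\text{for all }c\in[0,1].
$$
*In particular, $\mathrm{Sl}(\ell)\le12\varepsilon T$ for any sequence of forecasts.*

### 3.3 The forecaster

The forecaster guards against a finite family of tests. Let $\mathcal X$ be the set of functions of the advice vector of the form
$$
\chi(f)=\iota-\mathbf 1\{f_b\ge s\},\qquad \iota\in\{0,1\},\quad b\in[B],\quad s\in\mathcal Y\cup\{2\}.
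$$
Thus $|\mathcal X|\le2B(m+2)$. A *level-$j$ test* $\xi$ consists of

- tables $(v_0,\dots,v_j)\in\mathcal T_0\times\dots\times\mathcal T_j$;
- a function $\chi_a\in\mathcal X$ for each $a\in\Gamma_j$;
- a function $w\in\mathcal W$.

If Algorithm 1, run on $P$ with these tables, stops at level $j$ and plays $a$, put $\omega_t^\xi(P)=\chi_a(f(t))$. Otherwise put $\omega_t^\xi(P)=0$. With $\eta_j=\lambda_j/32$, the score of the test is
$$
G_t^\xi(P,y)=\eta_j\,\omega_t^\xi(P)\big(w(y)-\mathbb E_Pw\big)-\eta_j^2\,|\omega_t^\xi(P)|.
$$
Let $\Xi_j$ be the set of level-$j$ tests, and give each of them prior weight $\pi_\xi=1/((J+1)|\Xi_j|)$.

> **Algorithm 2: Forecasting for all losses in a class**
>
> For $t=1,\dots,T$:
>
> 1. Let $q_t$ be the distribution over tests with $q_t(\xi)\propto\pi_\xi\exp\big(\sum_{s<t}G_s^\xi(P_s,Y_s)\big)$.
> 2. Observe $f(t)$ and define $U_t(P,y)=\sum_\xi q_t(\xi)\exp G_t^\xi(P,y)$.
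> 3. Find a finitely supported law $\mu_t$ over distributions on $\mathcal Y$ such that
> $$\max_{y\in\mathcal Y}\ \mathbb E_{P\sim\mu_t}U_t(P,y)\le1+1/T. \tag{3}$$
> 4. Publish $P_t\sim\mu_t$ and observe $Y_t$.

Appendix A.3 constructs a solution of (3). The following theorem bounds the regret for any class with a description. Its key feature is that the size of $\mathcal T_j$ is discounted by $2^{-j}$.

**Theorem 1.** *Fix a description of a class of losses that are convex and 1-Lipschitz in $a$. For $\delta\in(0,1)$, let*
$$
\mathcal K=\sum_{j=0}^J2^{-j}\log|\mathcal T_j|+(J+1)\log\big(2B(m+2)\big)+\log\frac{e(J+1)|\mathcal W|}{\delta}.
$$
*Under Algorithms 1 and 2, with probability at least $1-\delta$, every loss in the class satisfies*
$$
\mathrm{Reg}^+(\ell)\le12\varepsilon T+64\mathcal K/\varepsilon.
$$

Combining this bound with Lemma 1 gives our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for suitable parameters, each of the following holds with probability at least $1-\delta$.*

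(a) *For arbitrary data in $[0,1]$,*
$$
\sup_{\ell\in\mathcal L_{\rm res}}\big[\mathrm{Reg}(\ell)+\mathrm{Sl}(\ell)\big]\le C\sqrt{T\big(\log T\log(BT)+\log(1/\delta)\big)}.
$$

(b) *For data in $\mathcal Y$,*
$$
\sup_\ell\big[\mathrm{Reg}^+(\ell)+\mathrm{Sl}(\ell)\big]\le C\sqrt{T\big(\log T\log(BmT)+\log(1/\delta)\big)}.
$$
*Here $\ell$ ranges over all losses $\phi(g(a)-g(y))$, with $\phi$ convex and 1-Lipschitz and $g$ an increasing bijection of $[0,1]$. The user runs Algorithm 1 in the coordinate $g(a)$.*

(c) *For arbitrary data in $[0,1]$,*
$$
\sup_{\ell\in\mathcal L_{\rm cvx}}\big[\mathrm{Reg}(\ell)+\mathrm{Sl}(\ell)\big]\le C(T\log T)^{2/3}+C\sqrt{T\big(\log T\log B+\log(1/\delta)\big)}.
$$

For polynomially many experts, part (a) is $O(\sqrt T\log T)$, the rate that [HSW26] obtain for one learner. When $\phi$ is a pinball loss, part (b) gives swap regret for the proper quantile scores studied in [KGMT26], at all quantile levels and on all continuous, strictly increasing scales.

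Algorithm 2 takes exponential time on the full class. It is efficient on parametric subclasses.

**Proposition 1.** *For any $n$ losses in $\mathcal L_{\rm res}$ with given tables, the bound of Theorem 2(a) can be attained with $\mathrm{poly}(n,B,T)$ arithmetic operations per round.*

Replacing a loss by one within $1/T$ in supremum norm changes its regret and its slack by at most 2 each. Proposition 1 therefore covers all suitably normalized pinball, expectile and Huber losses at once.

The guarantee also transfers to i.i.d. data. Suppose $(X_t,Y_t)$ are independent draws from a distribution $\mathcal D$ and the advice is $f_b(X_t)$. After running Algorithm 2, define a randomized predictor as follows. On input $x$, choose $t\in[T]$ uniformly, and draw $P$ from the law that round $t$ would have used with advice $f(x)$.

**Proposition 2.** *With probability at least $1-2\delta$ over the training run, the following holds for every $\ell\in\mathcal L_{\rm res}$ and every assignment of an expert or constant $c_a$ to each action $a$. If $(X,Y)\sim\mathcal D$ and $A$ is the response of Algorithm 1 to the prediction at $X$, then*
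$$
\mathbb E\big[\ell(A,Y)-\ell(c_A(X),Y)\big]\le C\sqrt{\frac{\log T\log(BT)+\log(1/\delta)}{T}}.
$$

Accuracy $\alpha$ thus requires $\tilde O(\alpha^{-2}\log(2B))$ samples, as it does for a single loss.

## 4 Lower bounds

For $2\le B\le2^T$, external regret under the absolute loss alone can be forced to be $\Omega(\sqrt{T\log B})$ [CFH+97]. Parts (a) and (b) of Theorem 2 are therefore optimal up to logarithmic factors.

### 4.1 Comparison with general convex losses

The next theorem shows that part (c) is also optimal up to logarithmic factors. In particular, convexity alone does not give a square-root rate.

**Theorem 3.** *There is a constant $c>0$ such that, for all large $T$, the following holds for some $B\le T$. Fix any forecaster and any response rule for each loss, where the rules may be randomized and may depend on the history. Then there are a distribution over data sequences and a loss $\ell\in\mathcal L_{\rm cvx}$ with*
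$$
\mathbb E\big[\mathrm{Reg}(\ell)+\mathrm{Sl}(\ell)\big]\ge c\,T^{2/3}/(\log T)^{1/3}.
$$

### 4.2 Comparison with exact best responses

In Theorem 2(a), a user gives up $\tilde O(T^{-1/2})$ of predicted performance per round by rounding. One might hope to remove this step. However, an exact best response can identify the entire forecast, which makes the swap rules too powerful.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all large $T$, with $B=\lceil24\log T\rceil$. Suppose each user plays an exact minimizer of $L_{P_t}$, chosen as a fixed function of $P_t$. Then there is an i.i.d. data distribution on which every forecaster has*
$$
\sup_{\ell\in\mathcal L_{\rm res}}\mathbb E\,\mathrm{Reg}(\ell)\ge c\,T/\log^2T.
$$

## 5 Limitations and future work

We have determined the polynomial order of decision swap regret for residual losses and for general convex Lipschitz losses. Logarithmic gaps remain in both cases. Our forecaster for the full classes takes exponential time, and we do not know whether Theorem 2(a) can be attained efficiently. The response rule also relies on the order of the real line. Vector-valued actions would need a different argument.

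## Appendix A: Proofs of the upper bounds

### A.1 Proof of Lemma 1

(a) Write $\gamma=\gamma_j$. Let $\phi'$ be the right derivative of $\phi$, and let $\bar g(y)$ be $g(y)$ rounded down to a multiple of $\gamma$. For $u\in\gamma\mathbb Z\cap[0,1)$ we have $u-g(y)\le u-\bar g(y)\le u+\gamma-g(y)$. Hence
$$
D(u,y)\le\phi'(u-\bar g(y))\le D(u+\gamma,y),
$$
where the second inequality uses $D(1,y)=1$ when $u+\gamma=1$. Let $v(u,y)$ be the middle term rounded to the nearest multiple of $\varepsilon/2$. Then (2) holds. For $u\notin[0,1)$, it holds by the boundary conventions.

This table is determined by two objects. The first is the list of rounded values of $\phi'$ at the $2^{j+1}$ points of $\gamma\mathbb Z\cap[-1,1)$, and each value has at most $5/\varepsilon$ possibilities. The second is the non-decreasing map $\bar g$. It is determined by its $2^j$ upper level sets, and each has at most $m+2$ possibilities. This bounds $|\mathcal T_j|$.

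Finally, $D(\theta,\cdot)$ is non-increasing with values in $[-1,1]$. It is therefore a convex combination of the $m+2$ non-increasing functions $\mathcal Y\to\{-1,1\}$, which we take as $\mathcal W$.

(b) Let $v(u,y)$ be $D(u,y)$ rounded to the nearest multiple of $\varepsilon/2$. There are $2^j(m+1)$ entries with $u\in[0,1)$. Take $\mathcal W=\{-1,1\}^{\mathcal Y}$. ∎

### A.2 Proof of Lemma 2

Write $\gamma=\gamma_j$, $\lambda=\lambda_j$ and $\kappa=\varepsilon/4\le\lambda/4$. Let $M(\theta)=\mathbb E_{Y\sim P}D(\theta,Y)$, which is non-decreasing. Let $z$ be the point computed at level $j$, so that $a\in[z-2\gamma,z+\gamma]$. We establish three facts about $M$.

First, $S_j(z-\gamma)<0\le S_j(z)$, so (2) gives
$$
M(z-2\gamma)\le\kappa,\qquad M(z+\gamma)\ge-\kappa. \tag{4}
$$

Second,
$$
|M(a)|\le\lambda+\kappa. \tag{5}
$$
If the rule stops in step 2, then $M(a)\le S_j(z+2\gamma)+\kappa<\lambda+\kappa$, and (4) gives the lower bound. If it stops in step 3, then $M(a)\ge S_j(z-3\gamma)-\kappa>-\lambda-\kappa$, and (4) gives the upper bound. If it stops in step 4, then $\lambda=1$ and (5) is immediate.

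Third, the set $F=\{\theta\in[0,1]:|M(\theta)|\le\lambda/4\}$ has length at most $14\gamma$. This is trivial for $j=0$. For $j\ge1$, both stopping conditions failed at level $j-1$, where the mesh is $2\gamma$ and the threshold is $\lambda/2$. If $z'$ is the point computed at that level, (2) gives
$$
M(z'+6\gamma)\ge\lambda/2-\kappa,\qquad M(z'-8\gamma)\le-\lambda/2+\kappa.
$$
Since $\kappa\le\lambda/8$ for $j\ge1$, it follows that $F\subset[z'-8\gamma,z'+6\gamma]$.

Now suppose $c\ge a$. The quantity to be bounded equals $\int_a^c(\lambda/4-M(\theta))\,d\theta$. On $[a,z+\gamma]$, which has length at most $3\gamma$, the integrand is at most $3\lambda/2$ by (5). For $\theta>z+\gamma$, (4) gives $M(\theta)\ge-\lambda/4$. There the integrand is at most $\lambda/2$ on $F$ and is negative outside $F$. The integral is therefore at most
$$
3\gamma\cdot\frac{3\lambda}{2}+14\gamma\cdot\frac{\lambda}{2}\le12\varepsilon.
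$$
If $c<a$, the quantity equals $\int_c^a(\lambda/4+M(\theta))\,d\theta$. The same argument applies after splitting the integral at $z-2\gamma$. ∎

### A.3 Proof of Theorem 1

**Solving (3).** Each $w$ takes values in $[-1,1]$, and $\omega_t^\xi(P)\in\{-1,0,1\}$. Hoeffding's lemma therefore gives $\mathbb E_{Y\sim P}\exp G_t^\xi(P,Y)\le1$ for every $P$ and $\xi$. Consequently,
$$
\mathbb E_{Y\sim P}\,U_t(P,Y)\le1\qquad\text{for every }P. \tag{6}
$$
We also have $0\le U_t\le2$.

Following [FS99], run exponential weights over $\mathcal Y$ for $N$ steps. When its current distribution is $Q_i$, give it the gain vector $U_t(Q_i,\cdot)$. By (6), its expected gain is at most 1 at each step. Its regret bound then yields
$$
\max_{y\in\mathcal Y}\frac1N\sum_{i=1}^NU_t(Q_i,y)\le1+O\Big(\sqrt{\log(m+1)/N}\Big).
$$
For some $N=O(T^2\log(m+1))$, the uniform law on $Q_1,\dots,Q_N$ satisfies (3).

**All tests have small scores.** Define
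$$
\Phi_t=\sum_\xi\pi_\xi\exp\Big(\sum_{s\le t}G_s^\xi(P_s,Y_s)\Big).
$$
Then $\Phi_0=1$ and $\Phi_t=\Phi_{t-1}U_t(P_t,Y_t)$. Since $Y_t$ is fixed before $P_t$ is drawn, (3) gives $\mathbb E\Phi_T\le e$. By Markov's inequality, with probability at least $1-\delta$, every level $j$ and every $\xi\in\Xi_j$ satisfy
$$
\sum_{t=1}^TG_t^\xi(P_t,Y_t)\le\Lambda_j:=\log\frac{e(J+1)|\Xi_j|}{\delta}. \tag{7}
$$
Counting tests gives
$$
\Lambda_j\le\sum_{i\le j}\log|\mathcal T_i|+(2^j+1)\log\big(2B(m+2)\big)+\log\frac{e(J+1)|\mathcal W|}{\delta}.
$$
Hence
$$
\sum_{j=0}^J\frac{\Lambda_j}{\eta_j}=\frac{32}{\varepsilon}\sum_{j=0}^J2^{-j}\Lambda_j\le\frac{64\mathcal K}{\varepsilon}. \tag{8}
$$

**From tests to regret.** Work on the event (7). Fix a loss in the class and a comparator $\psi_a\circ f_{b(a)}$ for each action $a$. Let $j_t$ be the level at which this user stops in round $t$, and put
$$
c_t=\psi_{a_t}\big(f_{b(a_t)}(t)\big),\qquad x_t(\theta)=\mathbf 1\{\theta<a_t\}-\mathbf 1\{\theta<c_t\}.
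$$

Fix $j$ and $\theta\in[0,1)$. Because $\psi_a$ is non-decreasing, the function
$$
\chi_a(f)=\mathbf 1\{\theta<a\}-\mathbf 1\{\theta<\psi_a(f_{b(a)})\}
$$
belongs to $\mathcal X$. These functions, the user's tables and any $w\in\mathcal W$ form a level-$j$ test with $\omega_t^\xi(P_t)=\mathbf 1\{j_t=j\}\,x_t(\theta)$.

The left side of (7) is affine in $w$, so (7) also holds for $w=D(\theta,\cdot)$. Dividing by $\eta_j$ gives
$$
\sum_{t:j_t=j}x_t(\theta)D(\theta,Y_t)\le\sum_{t:j_t=j}\Big[x_t(\theta)\,\mathbb E_{P_t}D(\theta,\cdot)+\eta_j|x_t(\theta)|\Big]+\frac{\Lambda_j}{\eta_j}.
$$
Integrate over $\theta$, using (1) and $\int_0^1|x_t(\theta)|\,d\theta=|a_t-c_t|$. We obtain
$$
\sum_{t:j_t=j}\big[\ell(a_t,Y_t)-\ell(c_t,Y_t)\big]\le\sum_{t:j_t=j}\Big[L_{P_t}(a_t)-L_{P_t}(c_t)+\eta_j|a_t-c_t|\Big]+\frac{\Lambda_j}{\eta_j}.
$$
Since $\eta_j\le\lambda_j/4$, Lemma 2 bounds each bracket on the right by $12\varepsilon$. Summing over $j$ and applying (8) completes the proof. ∎

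### A.4 Proof of Theorem 2

In parts (a) and (c), round outcomes and advice to the nearest point of $\mathcal Y$ before passing them to Algorithm 2. The losses are 1-Lipschitz in each argument, so this changes the regret by at most $2T/m$. It does not affect the slack bound of Lemma 2.

In part (b), the user applies Algorithm 1 to $\tilde\ell(u,y)=\phi(u-g(y))$ and plays $g^{-1}(u)$. Both $g$ and $g^{-1}$ are increasing, so $\mathrm{Reg}^+$ and $\mathrm{Sl}$ are the same for $\ell$ and $\tilde\ell$.

Use the following choices.

| Part | Description | $m$ | $K$ |
|---|---|---|---|
| (a) | Lemma 1(a) | $T$ | $\log T\log(BT)+\log(1/\delta)$ |
| (b) | Lemma 1(a) | given | $\log T\log(BmT)+\log(1/\delta)$ |
| (c) | Lemma 1(b) | $\lceil(T/\log^2T)^{1/3}\rceil$ | $m\log^2T+\log T\log B+\log(1/\delta)$ |

If $K\ge T$, the claims are trivial, because regret and slack are each at most $T$. Otherwise let $\varepsilon$ be the smallest power of two that is at least $\sqrt{K/T}$. Then $J\le\log_2T$, and Lemma 1 gives $\mathcal K=O(K)$. Theorem 1 and Lemma 2 bound regret plus slack on the grid by $O(\sqrt{TK})$. Adding $2T/m$ in parts (a) and (c) gives the stated bounds. ∎

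### A.5 Proof of Proposition 1

Keep only those tests whose tables $(v_0,\dots,v_j)$ all belong to one of the $n$ losses. The proof of Theorem 1 uses no other tests, and $\Lambda_j$ only decreases.

Fix a level, a loss and $w\in\mathcal W$. The score in any one round depends on at most one of the functions $\chi_a$. The sum of exponentiated cumulative scores over $(\chi_a)_{a\in\Gamma_j}$ therefore factors into $|\Gamma_j|$ sums, each with $|\mathcal X|$ terms. Since $|\mathcal W|=m+2$, $m=T$ and $|\Gamma_j|\le T+1$, each value $U_t(P,y)$ can be computed in polynomial time. The construction of $\mu_t$ in Appendix A.3 uses polynomially many such values. ∎

### A.6 Proof of Proposition 2

Use the parameters of Theorem 2(a). Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. For a level-$j$ test, abbreviate $G_t=G_t^\xi(P_t,Y_t)$ and $\omega_t=\omega_t^\xi(P_t)$. Then $|G_t|\le1$ and $G_t^2\le5\eta_j^2|\omega_t|$.

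Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process
$$
\exp\sum_{s\le t}\big(\mathbb E_sG_s-G_s-5\eta_j^2\,\mathbb E_s|\omega_s|\big)
$$
is a supermartingale. Mix these processes with weights $\pi_\xi$, apply Markov's inequality, and combine the result with (7). With probability at least $1-2\delta$, every test satisfies
$$
\sum_t\mathbb E_t\big[\omega_t\big(w(Y_t)-\mathbb E_{P_t}w\big)\big]\le6\eta_j\sum_t\mathbb E_t|\omega_t|+\frac{2\Lambda_j}{\eta_j}.
$$

The operator $T^{-1}\sum_t\mathbb E_t$ is exactly expectation over a fresh example and the randomized predictor. Because $6\eta_j\le\lambda_j/4$, the last step of Appendix A.3 applies under this expectation. It bounds the population regret by $12\varepsilon+128\mathcal K/(\varepsilon T)$. Rounding the data adds at most $2/T$. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Proof of Theorem 3

We use a few experts to force the forecasts to be informative for most losses in an exponentially large family. We then choose a loss in this family that is correlated with a bias too small to detect.

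**Losses.** Let $d=\lceil K_0(T\log T)^{1/3}\rceil$ for a large constant $K_0$, and let $h=1/(4d)$. For $i\in[d]$, put $y_i=1/4+(2i-1)h$ and $\Delta_i(y)=(h-|y-y_i|)_+$. These tents are positive on disjoint subintervals of $[1/4,3/4]$. For $\nu\in\{\pm1\}^d$ and $s\in\{-1,0,1\}$, define
$$
V_\nu(y)=y-\tfrac12+\sum_i\nu_i\Delta_i(y),\qquad\ell_{\nu,s}(a,y)=a\big(V_\nu(y)-sh/4\big).
$$
Each $\ell_{\nu,s}/2$ lies in $\mathcal L_{\rm cvx}$. It suffices to prove the bound for the losses $\ell_{\nu,s}$, using the response rules of their halves.

**Outcomes.** Let the index $i_t$ cycle through $[d]$. Given $\sigma\in\{\pm1\}^d$, draw the outcomes independently. In a round with index $i$,
$$
\Pr(Y_t=y_i)=\tfrac12,\qquad\Pr(Y_t=1)=\tfrac{1-y_i}{2}-h\sigma_i,\qquad\Pr(Y_t=0)=\tfrac{y_i}{2}+h\sigma_i.
$$
Then
$$
\mathbb E[V_\nu(Y_t)\mid\sigma]=h(\nu_i/2-\sigma_i). \tag{9}
$$

**Experts.** Call $\nu$ *bad for* $(i,P)$ if $\nu_i\,\mathbb E_PV_\nu\le h/8$. Since $\mathbb E_PV_\nu$ is affine in $\nu$, the bad set is a Boolean combination of three halfspaces. The family of all bad sets thus has VC dimension $O(d)$.

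By the VC theorem [VC71], there is a multiset $\mathcal N\subset\{\pm1\}^d$ of size $O(d\log d)\le T$ on which every bad set has density within $1/10$ of its density on the cube. For any $\nu$, write $f_\nu(t)=\mathbf 1\{\nu_{i_t}=-1\}$. The experts are the $f_\nu$ with $\nu\in\mathcal N$.

Let $R$ be the maximum of $\mathbb E[\mathrm{Reg}(\ell_{\nu,s})+\mathrm{Sl}(\ell_{\nu,s})\mid\sigma]$ over $\sigma$, $\nu$ and $s$, and put $r=R/(hT)$. We show that $r\ge1/140$. From now on, $\sigma$ is uniformly random.

**Step 1: the bias is hard to detect.** Given $Y_1,\dots,Y_{t-1}$, the coordinates of $\sigma$ are independent. Their means are $m_{t,l}=\tanh(Z_{t,l}/2)$, where $Z_{t,l}$ is the log-likelihood ratio from earlier rounds with index $l$.

Given $\sigma$, each $Z_{t,l}$ is a sum of at most $n=\lceil T/d\rceil$ independent terms of size $O(h)$ and mean $O(h^2)$. Hoeffding's maximal inequality gives
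$$
\rho:=\max_t\mathbb E\max_l|m_{t,l}|=O\big(nh^2+h\sqrt{n\log d}\big)=O(K_0^{-3/2}).
$$
Choose $K_0$ so that $\rho\le1/250$.

**Step 2: few sign vectors are bad.** Fix $\nu\in\mathcal N$ and $s\in\{\pm1\}$, and let $a_t$ be the actions of the user with loss $\ell_{\nu,s}$. By the definition of $f_\nu$,
$$
\big(a_t-f_\nu(t)\big)\big(\nu_{i_t}/2-s/4\big)\ge|a_t-f_\nu(t)|/4.
$$
The action $a_t$ is conditionally independent of $\sigma$ given past outcomes, so $|\mathbb E[(a_t-f_\nu(t))\sigma_{i_t}]|\le\rho$. The expected regret to $f_\nu$ is at most $R$. By (9),
$$
\frac1T\sum_t\mathbb E|a_t-f_\nu(t)|\le4r+4\rho.
$$

Suppose $\nu_{i_t}=s$ and $\nu$ is bad for $(i_t,P_t)$. Then $s(\mathbb E_{P_t}V_\nu-sh/4)\le-h/8$. The best response is $1-f_\nu(t)$, and the slack in this round is at least $(h/8)(1-|a_t-f_\nu(t)|)$. The expected fraction of such rounds is therefore at most $4r+4\rho+8r$.

Sum over $s=\pm1$, average over $\mathcal N$, and use the density property of $\mathcal N$. For a uniform $\nu$ that is independent of the forecasts, we get
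$$
\frac1T\sum_t\Pr\big(\nu\text{ is bad for }(i_t,P_t)\big)\le24r+8\rho+\tfrac1{10}. \tag{10}
$$

**Step 3: the hidden vector behaves like a uniform one.** Fix $t$ and condition on $P_t$ and the past outcomes. Couple $\sigma$ coordinatewise with a uniform $\nu$, so that $\sigma_l\ne\nu_l$ with probability $|m_{t,l}|/2$. Since $\sum_l\mathbb E_{P_t}\Delta_l\le h$, removing the conditioning gives
$$
\mathbb E\big|\mathbb E_{P_t}V_\sigma-\mathbb E_{P_t}V_\nu\big|\le h\rho,\qquad\Pr(\sigma_{i_t}\ne\nu_{i_t})\le\rho.
$$
Markov's inequality and (10) now yield
$$
\frac1T\sum_t\Pr\big(\sigma_{i_t}\mathbb E_{P_t}V_\sigma\le h/16\big)\le\beta:=24r+25\rho+\tfrac1{10}.
$$

**Step 4: the user with loss $\ell_{\sigma,0}$ is misled.** Let $a_t$ now denote this user's actions. When $\sigma_{i_t}\mathbb E_{P_t}V_\sigma>h/16$, the best response is $f_\sigma(t)$ and the slack is at least $(h/16)|a_t-f_\sigma(t)|$. Hence
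$$
\frac1T\sum_t\mathbb E|a_t-f_\sigma(t)|\le\beta+16r.
$$
By (9), the expected regret to the constant action $0$ is
$$
-\frac h2\sum_t\mathbb E[a_t\sigma_{i_t}]\ge\frac{hT}{2}\Big(\frac12-\beta-16r\Big).
$$
This is at most $R=rhT$. Substituting $\beta$ and $\rho\le1/250$ gives $21r\ge3/20$. Thus $R\ge T/(560d)$, which proves the theorem. ∎

### B.2 Proof of Theorem 4

Let $d=B$. In each round, draw $x_t\in\{0,1\}^d$ uniformly and set
$$
f_i(t)=\frac{i-1}{d}+\frac{x_{t,i}}{2d}.
$$
Draw $Y_t$ uniformly from $f_1(t),\dots,f_d(t)$. Consider the pinball losses $\phi_i(u)=\max\{(1-\tau_i)u,-\tau_iu\}$ with $\tau_i=(i-1/2)/d$. If one of them has expected regret above $T/(512d^2)$, we are done. Assume that none does.

**Most forecasts occur only once.** Given $x_t$, the expected $\phi_i$-loss of an action $a$ exceeds that of $f_i(t)$ by at least $|a-f_i(t)|/(2d)$. Decode a bit $\hat x_i(P)$ by finding which of the two possible values of $f_i$ is nearer to the $\phi_i$-response to $P$. A decoding error costs at least $1/(8d^2)$ in conditional expected regret to expert $i$. Therefore
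$$
\mathbb E\sum_t\|\hat x(P_t)-x_t\|_1\le dT/64.
$$
Call round $t$ *accurate* if $\|\hat x(P_t)-x_t\|_1<d/8$. The number $N$ of accurate rounds satisfies $\mathbb EN\ge7T/8$.

For $s\ne t$, Hoeffding's inequality gives $\Pr(\|x_s-x_t\|_1\le d/4)\le e^{-d/8}\le T^{-3}$. With probability at least $1-1/T$, no pair is this close, and then accurate rounds have distinct forecasts. Among $T$ forecasts with at least $N$ distinct values, at least $2N-T$ occur exactly once. The expected number of rounds whose forecast occurs once is thus at least $3T/4-1$.

**One loss distinguishes all forecasts.** For $\zeta\in[1,2]$, let
$$
\varphi_\zeta(u)=\big(e^{-\zeta u}+\zeta u-1\big)/13.
$$
On $[-1,1]$ this function is strictly convex and 1-Lipschitz, vanishes at $0$, and is at least $u^2/(26e^2)$. Its best response to $P$ is $\zeta^{-1}\log\mathbb E_Pe^{\zeta Y}$.

Distinct distributions on $[0,1]$ have distinct entire moment generating functions, which agree at only finitely many points of $[1,2]$. By Fubini's theorem, there is a deterministic $\zeta$ such that, almost surely, distinct forecasts among $P_1,\dots,P_T$ lead to distinct actions. Let $a_t$ be the actions for this loss.

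An interval of length $1/8$ contains at most $d/8+2$ of the points $f_i(t)$. Hence $\Pr(|a_t-Y_t|<1/16)\le1/4$ once $d\ge16$. In expectation, at least $T/2-1$ rounds therefore have both an action that occurs only once and $|a_t-Y_t|\ge1/16$.

Swap each such action to the constant $Y_t$, and leave all other actions unchanged. Each swap gains at least $1/(26e^2\cdot16^2)$, so the expected regret of this user is $\Omega(T)$. ∎
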